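\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\Bf}{\mathfrak{B}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\stmt}[2]{\par\vspace{1ex}\noindent\textbf{#1} (\textbf{#2}).}
\newcommand{\pf}{\par\vspace{1ex}\noindent\emph{Proof}. }
\newcommand{\eop}{\hspace*{\fill}$\square$\par\vspace{1ex}}

\begin{document}

\title{Granule Resolutions and Controllability of\\
Linear and Abelian Group Realizations on Finite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forney's theorem on unique factorization and controllability of tail-biting trellis realizations is generalized to every finite connected graph. Each reduced linear or abelian group realization has a minimal resolution by realizations that factor uniquely, and the granules of this resolution are unique. On a graph with edge set $E$ and connected vertex cover number $\tau$, the worst-case length of the resolution is exactly $\max(0,|E|-\tau-1)$, which is zero for trellises. If the behavior has finite composition length $k$, then the granules give an exact controllability formula, and their total length is $O_\lambda(k^{\lambda-1})$, where $\lambda=2+\sum_v\max(\deg v-2,0)$. This exponent is best possible over the subdivisions of any graph.
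\end{abstract}

\section{Introduction}

A reduced linear trellis realization can be assembled from elementary pieces, each active on one interval. Once the graph of a realization branches, the corresponding pieces may be dependent.

For linear tail-biting trellises, the existence of a factorization is due to Koetter and Vardy \cite{KV}, and its uniqueness to Conti and Boston \cite{CB}. Forney \cite{F15}, using the controller granules of Forney and Trott \cite{FT}, extended unique factorization to finite abelian groups. He showed also that a reduced tail-biting realization is controllable precisely when its top granule vanishes. Factorization already fails on trees \cite[Appendix A]{FGL}, and an extension to other graphs is posed as a problem in \cite{F15}.

Our main result is such an extension. The dependences among granules are measured by \emph{higher granules}, which are the factors of a resolution
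\[
0\to\PP_d\to\cdots\to\PP_0\to\RR\to0
\]
of a reduced realization $\RR$ by uniquely factorable realizations on the same graph. We find the least $d$ that suffices on each graph. For a cycle it is $0$, and the theorem of \cite{F15} follows.

Section \ref{GD} defines the higher granules. Section \ref{CUF} proves the resolution theorem and its controllability statements, and shows that the value of $d$ is sharp. Section \ref{TS} generalizes the counting form of unique factorization. For a behavior of finite length, it bounds the total length of the granules of each order, independently of the number of degree-2 vertices. For graphs with at most one cycle the bound is attained on a subdivision, over large enough fields. For other graphs it is attained in this sense up to a constant factor.

The closest work outside coding theory concerns resolutions of poset representations by interval modules. Aoki and Tada \cite{AT} found their worst-case length for tree-type posets, and Aoki \cite{A26} for all finite connected posets. Those results are over fields and allow all intervals of the poset, whereas we allow only connected subgraphs. Over a field, the existence and uniqueness of minimal relative resolutions are standard; over $\mathbb Z$, granules need not split off, and a separate construction is needed. Koszul complexes compute relative Betti numbers in \cite{CGRST}, and homology refines M\"obius inversion in \cite{PS}. We borrow both ideas. The complex in Section \ref{CT} is an augmented cochain complex of a cellular sheaf \cite{Curry}, and the extremal examples of Section \ref{TS} are flags in general position, whose lines are counted in \cite{AB}.

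The proofs use only basic facts about chain complexes, and the freeness of submodules of free modules over a principal ideal domain.

\subsection{Preliminaries}

All alphabets and codes are modules over a principal ideal domain $\Lambda$. A field gives linear realizations, and $\Lambda=\mathbb Z$ gives abelian group realizations. Modules may be infinite. We write $\len M$ for composition length, which is the dimension in the linear case, and the number of prime factors of $|M|$, with multiplicity, for a finite group.

Let $G=(V,E)$ be a finite connected graph, with each edge oriented arbitrarily. Loops and parallel edges are allowed. A \emph{realization} $\RR$ on $G$ \cite{F13} consists of symbol alphabets $\A_v$, state spaces $\SSS_e$, and constraint codes $\CC_v$. Here $\CC_v$ is a submodule of the product of $\A_v$ with one copy of $\SSS_e$ for each end of an edge $e$ at $v$. The \emph{behavior} $\Bf$ is the module of \emph{trajectories} $((a_v),(s_e))$ that satisfy all constraints. Its projection onto the symbols is the code realized by $\RR$.

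We call $\RR$ \emph{reduced} if $\Bf$ projects onto every $\SSS_e$ and every $\CC_v$. Replacing these by the projections of $\Bf$ (\emph{trimming}) makes any realization reduced, and does not change $\Bf$.

The \emph{syndrome map} $\prod_v\CC_v\to\prod_e\SSS_e$ records, on each edge, the state at its tail minus the state at its head. We denote its cokernel by $D(\RR)$. As in \cite{FGL,F15}, $\RR$ is \emph{controllable} if $D(\RR)=0$.

\section{Granule decomposition}\label{GD}

\subsection{Fragments and subbehaviors}

A \emph{fragment} $F$ is a nonempty connected subgraph of $G$, not necessarily induced. Fragments are ordered by inclusion. The \emph{connected vertex cover number} $\tau(F)$ is the least number of vertices in a fragment $F'\le F$ that contains an endpoint of every edge of $F$. We put
\[
\beta(F)=|E(F)|-|V(F)|+1,\qquad d(F)=\max(0,\,|E(F)|-\tau(F)-1).
\]
A path or cycle with $n\ge2$ edges has $\tau=n-1$, so $d=0$ for all paths and cycles. A tree with $\ell\ge2$ leaves has $d=\ell-2$.

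The \emph{subbehavior} $\Bf_F$ consists of the trajectories whose symbols vanish off $V(F)$ and whose states vanish off $E(F)$. The \emph{granule} of $F$ is
\[
\Gamma_F=\Bf_F\Big/\sum_{F'<F}\Bf_{F'}.
\]
Choose coset representatives for each granule, with $0$ representing the zero coset. We call $\RR$ \emph{factorable} if each trajectory is in exactly one way a sum of representatives, one from each granule. For finite $\Bf$ this says that $|\Bf|=\prod_F|\Gamma_F|$, which is unique factorization in the sense of \cite{F15}.

For $X\subseteq E$, let $\Bf(X)$ consist of the trajectories whose states vanish off $X$. The restriction of such a trajectory to a component of $(V,X)$ is again a trajectory, so
\begin{equation}\label{add}
\Bf(X)=\bigoplus_{F\text{ a component of }(V,X)}\Bf_F .
\end{equation}

\subsection{Higher granules}

A \emph{family} on a finite set $E$ is a module $M$ with submodules $M(X)$, $X\subseteq E$, that increase with $X$ and satisfy $M(E)=M$. It is an \emph{arrangement} if $M(X\cap Y)=M(X)\cap M(Y)$ always. An arrangement is determined by its \emph{kernels} $K_e=M(E-e)$. A behavior is an arrangement, with $K_e=\{s_e=0\}$.

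Maps of families must send each $M(X)$ into the corresponding submodule, and \emph{exact} means exact at every $X$. A submodule $N\subseteq M$ gives a subfamily $N\cap M(X)$ and a quotient family $(M(X)+N)/N$, which form a short exact sequence with $M$. Subfamilies of arrangements are arrangements.

Order $E$. The \emph{Koszul complex} of $M$ at $X$ has the term
\[
\bigoplus_{Y\subseteq X,\ |Y|=i}M(X\setminus Y)
\]
in degree $i$. Its differential sends the summand of $Y=\{y_1<\dots<y_i\}$ to that of $Y-y_j$ by $(-1)^{j-1}$ times the inclusion. We denote its homology by $H_i(M;X)$. A short exact sequence of families gives a long exact sequence in homology. The \emph{granule} of $M$ at $X$ is
\[
H_0(M;X)=M(X)/M(<\!X),\qquad M(<\!X)=\sum_{Y\subsetneq X}M(Y).
\]

By \eqref{add}, the granule of $\Bf$ at $\emptyset$ is $\bigoplus_v\Gamma_v$. Its granule at $X\neq\emptyset$ is $\Gamma_F$ if $X=E(F)$ for a fragment $F$, and is zero otherwise. For a fragment with at least one edge, we define the \emph{granule of order $i$} as
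\[
\Gamma_F^{(i)}=H_i(\Bf;E(F)).
\]
For a single vertex we put $\Gamma_v^{(0)}=\Gamma_v$, and $\Gamma_v^{(i)}=0$ for $i>0$.

\stmt{Lemma 1}{inert edges} Let $Z\subseteq L\subseteq E$, and let $M'$ be a family on $E\setminus L$. Put $M(X)=M'(X\setminus L)$ if $Z\subseteq X$, and $M(X)=0$ otherwise. Then $H_i(M;X)$ equals $H_i(M';X\setminus L)$ if $X\cap L=Z$, and is zero otherwise.

\pf If $Z\not\subseteq X$, the complex is zero. If $X$ contains some $e\in L\setminus Z$, then pairing the summands $Y$ and $Y\cup\{e\}$ exhibits the complex as the cone of an isomorphism. If $X\cap L=Z$, the two complexes coincide. \eop

When $L=E$, the family $M'$ is a single module $\Gamma$, and we call $M$ \emph{atomic at $Z$}. It is an arrangement, and its only homology is $H_0(M;Z)=\Gamma$.

\subsection{Factorable families}

A family is \emph{factorable} if each element is uniquely a sum of granule representatives. For a behavior this agrees with the earlier definition.

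List the subsets of $E$ as $X_1=\emptyset,X_2,\dots$, each after its proper subsets, and put $M^r=\sum_{j\le r}M(X_j)$. For a collection $\mathcal I$ of subsets that is closed downward, put $M_{\mathcal I}=\sum_{X\in\mathcal I}M(X)$.

\stmt{Lemma 2}{factorable families} $M$ is factorable if and only if
\begin{equation}\label{crit}
M(X_r)\cap M^{r-1}=M(<\!X_r)\quad\text{for all }r.
\end{equation}
In that case:

(a) $M$ is an arrangement. Each subfamily $M_{\mathcal I}$ is factorable, with the granules of $M$ on $\mathcal I$ and zero granules elsewhere.

(b) $M^r/M^{r-1}$ is atomic at $X_r$, with module $H_0(M;X_r)$.

(c) $H_i(M;X)=0$ for all $i>0$ and all $X$.

\pf In any family, $M_{\mathcal I}$ is the set of sums of representatives indexed by $\mathcal I$. This follows by induction on $|\mathcal I|$, removing a maximal member.

Suppose that two different sums of representatives are equal, and let $r$ be the last index at which they differ. The two representatives at $X_r$ differ by an element of $M(X_r)\cap M^{r-1}$, so \eqref{crit} fails. Conversely, if \eqref{crit} fails, then a nonzero representative at $X_r$ lies in $M^{r-1}$, and so has two expansions.

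Uniqueness of expansions gives $M_{\mathcal I}\cap M_{\mathcal J}=M_{\mathcal I\cap\mathcal J}$. Hence $M$ is an arrangement, and $M_{\mathcal I}\cap M(X)$ is the sum of the $M(Y)$ with $Y\in\mathcal I$ and $Y\subseteq X$. This gives (a) and, with \eqref{crit}, (b). Part (c) follows from (b) and the long exact sequence. \eop

\subsection{Covers and resolutions}

The direct sum of the granules need not map homomorphically onto the behavior; see the $\mathbb Z_4$ example in \cite{F15}. We now show that a suitable iterated extension of the granules always does.

\stmt{Lemma 3}{factorable cover} For every family $M$ there are a factorable family $P$ and a map $\pi:P\to M$ that is onto at every $X$ and is an isomorphism on every granule.

\pf Start with $P^0=0$. Suppose that $P^{r-1}$, its submodules $P(X_j)$ for $j<r$, and the restriction of $\pi$ to $P^{r-1}$ have been constructed. Put $X=X_r$. Then $\pi$ maps $P(<\!X)$ onto $M(<\!X)$.

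Choose a surjection $g:\Phi\to M(X)$ with $\Phi$ free. The submodule $\Psi=g^{-1}(M(<\!X))$ is free, so there is a map $g':\Psi\to P(<\!X)$ with $\pi g'=g|_\Psi$. Define
\[
P^r=(P^{r-1}\oplus\Phi)/\{(g'(y),-y):y\in\Psi\}.
\]
The module $P^{r-1}$ embeds in $P^r$, and $g$ extends $\pi$ to $P^r$. Let $P(X)$ be the sum of $P(<\!X)$ and the image of $\Phi$. Then $\pi P(X)=M(X)$.

An element of $\Phi$ maps into $P^{r-1}$ exactly when it lies in $\Psi$, and then it maps into $P(<\!X)$. Hence \eqref{crit} holds for $P$, and $P(X)/P(<\!X)\cong\Phi/\Psi\cong M(X)/M(<\!X)$. \eop

A \emph{resolution} of a family $M$ is an exact sequence $\cdots\to P_1\to P_0\to M\to0$ with every $P_i$ factorable. It is \emph{minimal} if every map $P_{i+1}\to P_i$ is zero on granules.

\stmt{Lemma 4}{resolution} Every family $M$ has a minimal resolution. In any resolution, $H_i(M;X)$ is the $i$th homology of the complex of granules $H_0(P_\bullet;X)$. Moreover, $M$ is factorable if and only if $H_1(M;X)=0$ for all $X$.

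\pf Put $M_0=M$. Let $P_i\to M_i$ be a cover as in Lemma 3, and let $M_{i+1}$ be its kernel. The cover is an isomorphism on granules, so $M_{i+1}\to P_i$ is zero on granules. Thus the $P_i$ form a minimal resolution.

For any resolution, the Koszul complexes of the $P_i$ at $X$ form a first-quadrant double complex. Taking homology along the resolution leaves only the Koszul complex of $M$. Taking Koszul homology leaves only $H_0(P_\bullet;X)$, by Lemma 2(c). These two complexes therefore have the same homology.

If $H_1$ vanishes everywhere, then in a minimal resolution all granules of $P_1$ vanish. Hence $P_1=0$ and $M\cong P_0$. The converse is Lemma 2(c). \eop

\section{Controllability and unique factorization}\label{CUF}

\subsection{Dominating fragments}

We now use the graph to shorten the Koszul complex. Call a family $M$ \emph{additive} if it has submodules $M_F$, increasing with the fragment $F$, for which \eqref{add} holds. A fragment $F$ \emph{dominates} $X$ if $E(F)\subseteq X$ and every edge of $X$ has an endpoint in $F$.

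\stmt{Lemma 5}{dominating fragments} If $M$ is additive and $X\neq\emptyset$, then $H_\bullet(M;X)$ is the homology of a subcomplex $\Delta(M)$ of the Koszul complex. Its term in degree $i$ is the direct sum of the $M_F$ such that $F$ dominates $X$ and $|X\setminus E(F)|=i$.

\pf The Koszul complex is a direct sum of modules $M_F$, indexed by the pairs $(Y,F)$ in which $F$ is a component of $(V,X\setminus Y)$. For a given $F$ with $E(F)\subseteq X$, the set $Y$ consists of all edges of $X\setminus E(F)$ that touch $F$, together with an arbitrary subset of the edges of $X$ that do not. In particular, $Y=X\setminus E(F)$ if $F$ dominates $X$.

The differential maps the summand $(Y,F)$ into summands $(Y-y,F')$ with $F'\ge F$. Thus the dominating fragments span a subcomplex. Moreover, $F'=F$ if $y$ does not touch $F$, and otherwise $F'$ has more edges than $F$.

Filter the quotient complex by $|E(F)|$. The associated graded complex is a direct sum over the nondominating $F$. Up to signs and a shift, the part belonging to $F$ is the Koszul complex of the constant family $M_F$ at the nonempty set of edges of $X$ that do not touch $F$. This is exact by Lemma 1, so the quotient complex is exact. \eop

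\stmt{Lemma 6}{vanishing} $\Gamma_F^{(i)}=0$ for $i>d(F)$, and $d(F)\le d(G)$.

\pf For the first claim we may assume that $X=E(F)\ne\emptyset$. A fragment that dominates $X$ has at least $\tau(F)-1$ edges. Hence every complex $\Delta(M)$ vanishes above degree $m=|X|-\tau(F)+1$. We gain two more degrees by the standard device of writing $\Bf$ as a kernel.

Define additive families by
\[
M'_H=\bigoplus_{v\in V(H)}\CC_v\ \oplus\bigoplus_{e\in E(H)}\SSS_e,\qquad
M''_H=\bigoplus_{v\in V(H)}\ \bigoplus_{\text{ends of edges $e$ at }v}\SSS_e .
\]
Both are direct sums of atomic families, so they have no homology in positive degrees. Map $(c,s)\in M'$ to the element of $M''$ whose entry at each end of $e$ is the state of $c$ at that end minus $s_e$. This sends $M'_H$ into $M''_H$, with kernel $\Bf_H$. We obtain an exact sequence
\[
0\to\Delta(\Bf)\to\Delta(M')\to Q\to0,\qquad Q\subseteq\Delta(M'').
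\]

Let $i>d(F)$, so that $i\ge1$ and $i+1\ge m$. Then $\Delta(M'')$ has no boundaries and no homology in degree $i+1$, and hence no nonzero cycles there. Therefore $H_{i+1}(Q)=0$. Since also $H_i(M';X)=0$, the long exact sequence gives $H_i(\Bf;X)=0$.

For the second claim, grow $F$ to $G$ by adding one edge at a time, each with an endpoint $u$ in the current fragment. The vertex $u$ belongs to, or is adjacent to, any connected vertex cover of that fragment. So $\tau$ increases by at most $1$ at each step, and $|E|-\tau$ does not decrease. \eop

\subsection{Controllability}\label{CT}

For an arrangement $M$ on $E$, let $K_v$ be $M$ evaluated at the set of edges not incident on $v$. Consider the complex
\begin{equation}\label{glue}
M/M(\emptyset)\ \to\ \bigoplus_vM/K_v\ \to\ \bigoplus_eM/K_e .
\end{equation}
The first map is diagonal and is injective. The second takes tail minus head on each edge. Let $J(M)$ be the middle homology, and $D(M)$ the final cokernel.

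For a behavior, $J(\Bf)=0$, because local configurations with matching states form a trajectory. If $\RR$ is reduced, then $\Bf/K_e=\SSS_e$ and $\Bf/K_v$ is the projection of $\CC_v$ onto its states, so $D(\Bf)=D(\RR)$.

Each term of \eqref{glue} is a sum of quotients $M(E)/M(X)$, and these preserve exactness. A short exact sequence $0\to M'\to M\to M''\to0$ of arrangements therefore gives an exact sequence
\begin{equation}\label{six}
0\to J(M')\to J(M)\to J(M'')\to D(M')\to D(M)\to D(M'')\to0 .
\end{equation}

\stmt{Lemma 7}{gluing} Let $P$ be a factorable family whose granules vanish except at edge sets of fragments. Then $J(P)=0$, and $D(P)$ has a normal series with factors $H_0(P;E(F))^{\beta(F)}$.

\pf For an atomic family at $\emptyset$, the complex \eqref{glue} is zero. For an atomic family at $E(F)\neq\emptyset$ with module $\Gamma$, it is $\Gamma\to\Gamma^{V(F)}\to\Gamma^{E(F)}$. Since $F$ is connected, $J=0$. Each class in the cokernel has a unique member that vanishes on a fixed spanning tree of $F$, so $D\cong\Gamma^{\beta(F)}$. Now apply \eqref{six} along the series of Lemma 2(b). \eop

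\subsection{The resolution theorem}

A \emph{resolution} of $\RR$ is a sequence of reduced factorable realizations $\PP_i$ on $G$ whose behaviors $P_i$ form a resolution of the family $\Bf$. We require that $\PP_0$ have the symbol alphabets of $\RR$, that $P_0\to\Bf$ preserve symbols, and that the other $\PP_i$ have trivial symbol alphabets. In particular, $\PP_0$ realizes the same code as $\RR$.

Let $\Bf^c$ be the sum of the $\Bf_F$ over all cycle-free fragments $F$. Let $\RR^c$ be the realization whose state spaces and constraint codes are the projections of $\Bf^c$. On a cycle, this is the controllable subrealization of \cite{F15}.

\stmt{Theorem 1}{resolution and controllability} Let $\RR$ be a reduced realization over a principal ideal domain on a finite connected graph $G$. Then:

(a) $\RR$ has a minimal resolution with $P_i=0$ for all $i>d(G)=\max(0,|E|-\tau(G)-1)$.

(b) In every minimal resolution, the granule of $\PP_i$ at $F$ is isomorphic to $\Gamma_F^{(i)}$. In every resolution, it has $\Gamma_F^{(i)}$ as a subquotient. $\RR$ is factorable if and only if all $\Gamma_F^{(1)}$ vanish.

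(c) Every resolution induces an exact sequence $\cdots\to D(\PP_1)\to D(\PP_0)\to D(\RR)\to0$. In a minimal resolution, $D(\PP_i)$ has a normal series with factors $(\Gamma_F^{(i)})^{\beta(F)}$.

(d) $\RR^c$ is controllable. If $\RR$ is factorable, then $\RR^c$ is factorable and has behavior $\Bf^c$.

(e) If $\RR$ is factorable, or if $\beta(G)\le1$, then $\RR$ is controllable if and only if $\Bf=\Bf^c$.

\pf (a) Take a minimal resolution of the family $\Bf$, ending in $\pi:P_0\to\Bf$. By Lemma 4, the granule of $P_i$ at $X$ is $H_i(\Bf;X)$. A nonempty set dominated by a fragment is itself the edge set of a fragment. By Lemma 5, therefore, Lemma 7 applies to each $P_i$. By Lemma 6, $P_i=0$ for $i>d(G)$. Also $P_i(\emptyset)=0$ for $i>0$, and $\pi$ maps $P_0(\emptyset)$ isomorphically onto $\Bf(\emptyset)$.

It remains to realize $P_i$. Give $p\in P_i$ the state $p+K_e\in P_i/K_e$ on each edge $e$. Give it the symbols of $\pi p$ if $i=0$, and zero symbols otherwise. Let the constraint codes of $\PP_i$ consist of the resulting local configurations. Then $\PP_i$ is reduced. The map from $P_i$ to its behavior is injective, by the statements about $P_i(\emptyset)$.

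Conversely, a trajectory of $\PP_i$ is given at each vertex by some $p_v\in P_i$, with matching states. Since $J(P_i)=0$, we may subtract an element of $P_i$ and assume that $p_v\in K_v$ for all $v$. All states are now zero, which settles the case $i>0$. If $i=0$, then $\pi p_v$ has zero states at $v$, so its symbol at $v$, with zero states, satisfies $\CC_v$. The remaining trajectory thus lies in $\Bf(\emptyset)$, and comes from $P_0(\emptyset)$. Hence $\PP_i$ has behavior $P_i$, with the same kernels $K_e$, and is factorable.

(b) For fragments with edges, this is Lemma 4. For single vertices, note that in any resolution $P_i(\emptyset)=0$ for $i>0$, so $P_0(\emptyset)\to\Bf(\emptyset)$ is a symbol-preserving isomorphism. The last assertion is also in Lemma 4.

(c) Break the resolution into short exact sequences $0\to M_{i+1}\to P_i\to M_i\to0$, with $M_0=\Bf$. We have $J(\Bf)=J(P_i)=0$, so \eqref{six} gives $J(M_i)=0$ for all $i$. Hence $D$ is exact on each of these sequences. The normal series come from Lemma 7 and (b).

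(d) Let $F$ be a tree, $b\in\Bf_F$, and $e\in E(F)$. Use the local configurations of $b$ on the tail side of $F-e$, and zero at all other vertices. The syndrome is $s_e(b)$ on $e$ and zero elsewhere. Such syndromes generate the product of the state spaces of $\RR^c$, so $\RR^c$ is controllable.

By \eqref{add}, $\Bf^c=\Bf_{\mathcal I}$, where $\mathcal I$ consists of the cycle-free edge sets. If $\RR$ is factorable, then Lemmas 2 and 7 show that $\Bf^c$ is factorable and $J(\Bf^c)=0$. Thus each trajectory of $\RR^c$ has the same states as some element of $\Bf^c$. Their difference lies in $\Bf(\emptyset)\subseteq\Bf^c$.

(e) If $\Bf=\Bf^c$, then $\RR=\RR^c$ is controllable. Conversely, let $D(\RR)=0$. If $\RR$ is factorable, then by Lemma 7 every fragment with a cycle has zero granule, so $\Bf=\Bf^c$. If $\beta(G)=0$, then $\Bf=\Bf^c$ by definition. If $\beta(G)=1$, orient the unique cycle $Z$ cyclically. Then $K_e\subseteq\Bf^c$ for $e\in Z$. The map $(b_e+K_e)_e\mapsto\sum_{e\in Z}b_e+\Bf^c$ is onto $\Bf/\Bf^c$ and kills all syndromes, so $\Bf/\Bf^c=0$. \eop

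If $G$ is a cycle, then $d(G)=0$, so every reduced realization is factorable. Together with (d) and (e), this gives all four parts of the theorem of \cite{F15}, without any finiteness assumption on the alphabets.

\subsection{State space and constraint code sizes}

The size formulas of \cite{F15} hold on every graph once granules are counted with signs.

\stmt{Corollary}{sizes and controllability} Let $\RR$ be reduced, with $\len\Bf<\infty$, and put $\gamma_F=\sum_i(-1)^i\len\Gamma_F^{(i)}$. Then
\[
\len\Bf=\sum_F\gamma_F,\qquad
\len\SSS_e=\sum_{F:\,e\in E(F)}\gamma_F,\qquad
\len\CC_v=\sum_{F:\,v\in V(F)}\gamma_F,\qquad
\len D(\RR)=\sum_F\beta(F)\gamma_F .
\]
In particular, $\RR$ is controllable if and only if $\sum_F\beta(F)\gamma_F=0$. For finite $\Bf$, the same formulas hold with $\log|\cdot|$ in place of $\len$.

\pf Take a minimal resolution. For each $X$, the modules $P_i/P_i(X)$ form an exact sequence ending in $\Bf/\Bf(X)$. By Lemma 2(b), $P_i/P_i(X)$ has a normal series whose factors are the granules of $P_i$ at the sets $Y\not\subseteq X$. Now take alternating sums of lengths, using $\SSS_e\cong\Bf/K_e$, $\CC_v/\Gamma_v\cong\Bf/K_v$, and Theorem 1(c). \eop

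\subsection{Extremal realizations}

Suppose that $G$ arises from a tree by identifying vertices. A realization on the tree \emph{folds} to one on $G$: at each vertex of $G$, take the product of the constraint codes at its preimages. Folding changes neither the family $\Bf$ nor the syndrome map. A reduced realization on a tree is controllable by Theorem 1(e), so its folding is controllable, although perhaps not reduced.

\stmt{Theorem 2}{sharpness} (a) Let $d=d(G)\ge1$, and let $A$ be a nonzero module. The zero-sum code of length $d+2$ over $A$ has a reduced realization on $G$ with all state spaces equal to $A$ and with $\Gamma_G^{(d)}\cong A$. If $G$ is simple, this realization is controllable.

(b) If $G$ is simple and $\beta(G)\ge2$, then over any field with at least three elements there is a reduced controllable realization on $G$ with $\Bf\ne0$ and $\Bf^c=0$.

\pf (a) Let $W$ be a smallest connected vertex cover, let $T$ be a tree in $G$ with vertex set $W$, and put $Y=E\setminus E(T)$. Then $|Y|=d+2$. For each edge of $Y$, keep one end that lies in $W$, and detach the other end to form a new leaf. The vertices outside $W$ disappear, and we obtain a tree $\tilde T$ that folds onto $G$.

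If $|W|\ge2$, then each leaf of $T$ has in $G$ a loop or a neighbor outside $W$, since otherwise it could be dropped from $W$. If $|W|=1$, then $\tilde T$ is a star. In both cases the leaves of $\tilde T$ are exactly the new vertices.

On $\tilde T$, let the states be an $A$-valued flow that is conserved at each vertex of $W$, and let the symbol at a leaf be the flow into it. This realization is reduced, and its behavior is isomorphic to the zero-sum code in $A^Y$. Fold it onto $G$, and trim.

We may compute $H_d(\Bf;E)$ by applying Lemma 5 on $\tilde T$. The dominating fragments there are $T\cup Z$ for $Z\subseteq Y$. So $\Delta(\Bf)$ is the Koszul complex at $Y$ of the family $Z\mapsto\ker(A^Z\to A)$, where the map is summation. The family $A^Z$ is a sum of atomic families at singletons, and has no homology at $Y$. Its image is $A$ for $Z\neq\emptyset$, and $0$ for $Z=\emptyset$. The Koszul complex of the image is thus an exact complex with its top term $A$ removed, so it has homology $A$ in degree $|Y|-1$. The long exact sequence gives $H_{|Y|-2}(\Bf;E)\cong A$.

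Now let $G$ be simple. We show that no trimming was needed, which implies controllability. Let $Y_v$ be the set of edges that were detached from $v$.

For $v\in W$, the branches of $\tilde T$ at $v$ partition $Y$. A local configuration prescribes the coordinates in $Y_v$ and the sum over each part, with these sums adding to zero. It extends to a trajectory provided that each part has an edge outside $Y_v$. A branch consisting of one pendant edge has such an edge, because $G$ has no loops. Any other branch contains a leaf of $T$ other than $v$, and hence an edge detached from a vertex outside $W$.

For $v\notin W$, a local configuration prescribes only the coordinates in $Y_v$, so it extends if $Y_v\ne Y$. Suppose that $Y_v=Y$. Then $G-v=T$, and $v$ has at least three neighbors in $T$. Removing two leaves of $T$ from $W$ and adding $v$ gives a smaller connected vertex cover, a contradiction.

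(b) $G$ has a leafless fragment $H$ with $\beta(H)=2$. It consists of three internally disjoint paths between two vertices, or of two cycles joined by a path of length $\ge0$. Since $H$ is simple, we can choose a vertex of degree 2 in $H$ on each of two of the three paths, or on each of the two cycles. Splitting these vertices gives a tree with four leaves.

Let $b$ range over a two-dimensional space. Put four pairwise independent linear forms in $b$ on the leaf edges, and $b$ itself on the other edges. Take trivial symbols, and take the resulting projections as constraint codes. The folding onto $H$ is controllable, and it is reduced because any two of the forms are independent. Extend it trivially to $G$. A nonzero $b$ vanishes on at most one edge of $H$, so its support contains a cycle. \eop

Thus the bound in Theorem 1(a) is sharp on every graph. For simple graphs, the condition $\beta(G)\le1$ in Theorem 1(e) cannot be relaxed. Three edges at a common vertex form a fragment with $d=1$, so paths and cycles are the only loopless connected graphs on which all reduced realizations are factorable.

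\stmt{Example}{triangle with a pendant edge} Let $G$ consist of a triangle $uvw$ and an edge $ut$. For binary $x,y,z$ with $x+y+z=0$, put $x$ on $ut$, $y$ on $uw$, and $z$ on both $uv$ and $vw$. There are three one-dimensional granules of order $0$, on the paths $tuw$ and $tuvw$ and on the triangle. There is one of order $1$, on $G$. The corollary gives $\dim\Bf=3-1=2$ and $\dim D(\RR)=1-1=0$. So this realization is controllable even though its cycle carries a nontrivial granule. \eop

\section{Total granule size}\label{TS}

On a trellis, the lengths of the granules add up to $\len\Bf$. We now ask how large their sum can be on other graphs. All behaviors and families in this section have finite length. Put
\[
p(M)=\sum_{X,\,i}\len H_i(M;X)\,x^i,\qquad\text{so that}\qquad p(\Bf)=\sum_{F,\,i}\len\Gamma_F^{(i)}\,x^i .
\]
Polynomials are compared coefficientwise. For a subfamily $M'\subseteq M$, the long exact sequence gives
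\begin{equation}\label{sub}
p(M)\le p(M')+p(M/M'),\qquad p(M/M')\le p(M)+x\,p(M').
\end{equation}

\subsection{Intersections and threads}

\stmt{Lemma 8}{intersections} Let $M$ and $\tilde M$ be arrangements in the same module, on possibly different index sets. If every kernel of $\tilde M$ is an intersection of kernels of $M$, then $p(\tilde M)\le p(M)$.

\pf Write the kernels of $\tilde M$ as $M(Z_f)$. Then $\tilde M=M\circ\theta$, where $\theta(X)=\bigcap_{f\notin X}Z_f$. Composition with $\theta$ preserves exactness. It takes an atomic family at $Y$ to an atomic family at $\{f:Y\not\subseteq Z_f\}$. In the notation of the proof of Lemma 4, Lemma 2(b) and \eqref{sub} therefore give
\[
p(M_i\circ\theta)\le\len P_i+x\,p(M_{i+1}\circ\theta).
\]
The resolution is finite, since Koszul complexes are. Hence $p(\tilde M)\le\sum_i\len P_i\,x^i=p(M)$. \eop

A \emph{thread} $L$ is a path $e_1,\dots,e_m$ from $u$ to $v$, possibly closed, whose inner vertices have degree 2 in $G$. Let $G-L$ be obtained by deleting its edges and inner vertices, and $G/L$ by then identifying $u$ with $v$.

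Let $I$ be the subbehavior of the path formed by the inner vertices, with $I=0$ if $m=1$. Put $\bar\Bf=\Bf/I$. An element of $\bar\Bf$ records the values of a trajectory on $G-L$, together with $s_{e_1}$ and $s_{e_m}$.

A \emph{run} from $e_i$ to $e_j$ is an assignment of states to $e_i,\dots,e_j$, and of symbols to the vertices between them, that satisfies the constraints at those vertices. Let $W_j$ be the module of initial states of runs from $e_1$ to $e_j$ that end in $0$. Let $W'_j$ be the module of final states of runs from $e_j$ to $e_m$ that start in $0$. Extending runs by zeros shows that $W_j$ increases and $W'_j$ decreases with $j$. Define
\[
U_j=\{b\in\bar\Bf:s_{e_1}(b)\in W_j\},\qquad U'_j=\{b\in\bar\Bf:s_{e_m}(b)\in W'_j\}.
\]

\stmt{Lemma 9}{threads} (a) $p(\Bf)\le\len I+p(\bar\Bf)$.

(b) $\bar\Bf$ is an arrangement. Its kernel is $K_e/I$ at $e\notin L$, and $U_j\cap U'_j$ at $e_j$.

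(c) If only the kernels at $e\notin L$ are retained, then $\bar\Bf$ is a behavior on $G/L$, and each $U_i\cap U'_j$ is a behavior on $G-L$.

\pf (a) Apart from inert edges, $I$ is a behavior on a path. It is factorable by Theorem 1, so $p(I)=\len I$. Apply \eqref{sub}.

(b) An element of $\bar\Bf(X)$ clearly lies in the stated kernels for all edges outside $X$. Conversely, let the class of $b\in\Bf$ lie in these kernels. If $L\subseteq X$, then $b\in\Bf(X)$. Otherwise let $e_i$ and $e_j$ be the first and last edges of $L\setminus X$. Replace $b$ inside the thread by a run from $s_{e_1}(b)$ to $0$ at $e_i$, then zeros up to $e_j$, then a run from $0$ to $s_{e_m}(b)$. The result lies in $\Bf(X)$, and differs from $b$ by an element of $I$.

(c) Regard $s_{e_1}$ and $s_{e_m}$ as extra symbols at $u$ and $v$. For $\bar\Bf$, require at the merged vertex that some run join them. For $U_i\cap U'_j$, require instead that $s_{e_1}\in W_i$ at $u$ and $s_{e_m}\in W'_j$ at $v$. Any such pair of states is joined by a run, namely the sum of the two witnessing runs extended by zeros. \eop

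\subsection{The upper bound}

Put $\lambda(G)=2+\sum_v\max(\deg v-2,0)$, where a loop counts twice in the degree. If $G$ has an edge, then $\lambda(G)$ is $2\beta(G)$ plus the number of leaves. It is unchanged by subdivision. For $\lambda\ge2$, define polynomials $N_\lambda(k)$ in $x$ by
\[
\sum_{k\ge0}N_\lambda(k)z^k=\frac{z(1+xz)^{\lambda-2}}{(1-z)^\lambda},\qquad\text{that is,}\qquad
N_\lambda(k)=\sum_{i=0}^{k-1}\binom{\lambda-2}{i}\binom{k+\lambda-2-i}{\lambda-1}x^i .
\]
Then $N_2(k)=k$, and for $\lambda\ge3$ and $k\ge1$,
\begin{equation}\label{rec}
N_\lambda(k)=N_\lambda(k-1)+N_{\lambda-1}(k)+xN_{\lambda-1}(k-1).
\end{equation}
Hence $N_\lambda(k)$ is nondecreasing in $\lambda$, and $N_\lambda(k)\ge N_\lambda(k-1)+1$.

\stmt{Theorem 3}{total granule size} Let $\lambda=\lambda(G)$ and $c=8^{\max(\beta(G)-1,\,0)}$.

(a) If a realization on $G$ has $\len\Bf=k<\infty$, then $p(\Bf)\le cN_\lambda(k)$. That is, granules of order $i\ge k$ vanish, and for $i<k$,
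\[
\sum_F\len\Gamma_F^{(i)}\ \le\ c\binom{\lambda-2}{i}\binom{k+\lambda-2-i}{\lambda-1}.
\]

(b) For every $k\ge1$ and every field with at least $\lambda$ elements, some subdivision of $G$ has a reduced linear realization with $\dim\Bf=k$ and $p(\Bf)=N_\lambda(k)$.

\pf (a) The \emph{core} of $G$ is obtained by repeatedly deleting leaves. If $\beta(G)\le1$, put $h(G)=0$. Otherwise put $h(G)=\beta(G)-1+n_3$, where $n_3$ counts the vertices of degree at least 3 in the core. There $\sum_v(\deg v-2)=2\beta(G)-2$, so $h(G)\le3\beta(G)-3$. It therefore suffices to prove that $p(\Bf)\le2^hN_\lambda(k)$. We use lexicographic induction on $(h,\lambda)$.

If $\lambda=2$, then $G$ is a path or a cycle, and $p(\Bf)=k$ by Theorem 1. Let $\lambda\ge3$. By Lemma 9(a) and the growth of $N_\lambda$ in $k$, it is enough to find a thread for which $p(\bar\Bf)\le2^hN_\lambda(n)$, where $n=\len\bar\Bf$.

\emph{Case 1: $G$ has a leaf.} Attach to the leaf a new edge and vertex with trivial alphabets. This changes none of $p(\Bf)$, $h$ and $\lambda$. Let $L$ be the thread to the new vertex from the nearest vertex of degree at least 3. Since $\SSS_{e_m}=0$, we have $U'_j=\bar\Bf$ for all $j$, and $U_m=\bar\Bf$. The kernel at $e_j$ is thus $U_j$. Put $U_0=0$.

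Let $G'$ be $G-L$ with the new vertex discarded. Then $h(G')=h$ and $\lambda(G')=\lambda-1$, and each $U_j$ is a behavior on $G'$ by Lemma 9(c).

Consider the quotient family $U_j/U_{j-1}$. It vanishes at $X$ unless $e_1,\dots,e_{j-1}\in X$, because the kernels at these edges lie in $U_{j-1}$. It does not depend on whether $e_j,\dots,e_m$ belong to $X$, because the kernels at these edges contain $U_j$. By Lemma 1, its polynomial is that of the quotient of the two behaviors on $G'$. If $U_j\ne U_{j-1}$ and $r=\len U_j$, then \eqref{sub} and induction give
\[
p(U_j/U_{j-1})\le2^h\bigl(N_{\lambda-1}(r)+xN_{\lambda-1}(r-1)\bigr).
\]
The values of $r$ that occur are distinct, and lie in $\{1,\dots,n\}$. Summing, and using \eqref{sub} and \eqref{rec}, we get $p(\bar\Bf)\le2^hN_\lambda(n)$.

\emph{Case 2: $G$ has no leaf.} Then $\beta(G)\ge2$. Choose a thread $L$ that lies on a cycle and whose ends have degree at least 3. The graph $G-L$ is connected, with $h(G-L)<h$ and $\lambda(G-L)\le\lambda-1$. If $u=v$, then $G/L=G-L$. If $u\ne v$, then $G/L$ is leafless, with the same $\beta$ and $\lambda$ as $G$ and with $n_3$ smaller by one. In both cases $h(G/L)<h$ and $\lambda(G/L)\le\lambda$.

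Put $T=U_m\cap U'_1$, a behavior on $G-L$. Attach a pendant path at $u$ whose successive states are $s_{e_1}$ modulo $W_1,\dots,W_m$. Attach another at $v$ whose successive states are $s_{e_m}$ modulo $W'_m,\dots,W'_1$. Each new state is determined by its predecessor, so the behavior is still $T$. The new graph has the same $\lambda$ as $G$, and the same $h$ as $G-L$. Its new kernels are $T\cap U_j$ and $T\cap U'_j$. By Lemmas 8 and 9(b) and induction, the subfamily $T$ of $\bar\Bf$ satisfies
\[
p(T)\le2^{h-1}N_\lambda(\len T).
\]

If $T=\bar\Bf$, we are done. Otherwise $\len T\le n-1$. The kernel at each $e_j$ lies in $T$, so the family $\bar\Bf/T$ vanishes at $X$ unless $L\subseteq X$. Lemmas 1 and 9(c), with \eqref{sub} and induction on $G/L$ and $G-L$, give
\[
p(\bar\Bf/T)\le2^{h-1}\bigl(N_\lambda(n)+xN_{\lambda-1}(n-1)\bigr).
\]
By \eqref{rec}, $N_\lambda(n-1)+xN_{\lambda-1}(n-1)\le N_\lambda(n)$. Adding the two bounds therefore gives $p(\bar\Bf)\le2^hN_\lambda(n)$.

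(b) If $G$ has no edges, take any code of dimension $k$. Otherwise subdivide each edge into $2k+3$ edges. For each edge outside a fixed spanning tree of $G$, give the middle edge of its subdivision a trivial state space. By Lemma 1 these edges may be ignored. What remains is a tree with $\lambda$ leaves, which end $\lambda$ disjoint pendant paths of $k$ edges each.

Choose distinct field elements $\alpha_1,\dots,\alpha_\lambda$, and let $f(t)$ range over the polynomials of degree less than $k$. Going outward along the $j$th pendant path, let the states be $f$ modulo $(t-\alpha_j)^k,\dots,(t-\alpha_j)^1$. Let all other tree edges carry $f$. With trivial symbols, and projections as constraint codes, this is a reduced realization with $\dim\Bf=k$.

For $a\in\{0,\dots,k\}^\lambda$, let $F_a$ be the subtree obtained by removing the last $a_j$ edges of path $j$, for each $j$. Its subbehavior consists of the multiples of $\prod_j(t-\alpha_j)^{a_j}$, and has dimension $\max(k-|a|,0)$, where $|a|=\sum_ja_j$.

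Let $|a|=k-1-i$ with $0\le i<k$. The fragments that dominate $E(F_a)$ are obtained by removing any set of the $\lambda$ leaves of $F_a$. Taking the Euler characteristic in Lemma 5 gives
\[
\gamma_{F_a}=\sum_{r=0}^{i}(-1)^r\binom\lambda r(i+1-r)=(-1)^i\binom{\lambda-2}{i},
\]
since both sides are the coefficient of $z^i$ in $(1-z)^\lambda(1-z)^{-2}$. There are $\binom{k+\lambda-2-i}{\lambda-1}$ such vectors $a$. The sum of the coefficients of $p(\Bf)$ is at least $\sum_F|\gamma_F|$, and hence at least that of $N_\lambda(k)$. But (a), applied on the tree, gives $p(\Bf)\le N_\lambda(k)$. The two polynomials are therefore equal. \eop

In particular, a reduced realization with $\len\Bf=k$ is a homomorphic image of a factorable realization of the same code, on the same graph, whose behavior has length at most $c\binom{k+\lambda-2}{\lambda-1}$. For a trellis this number is $k$.

\section{Conclusion}

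Unique factorization of trellises is the length-zero case of a resolution theorem for reduced linear and abelian group realizations on finite connected graphs. The connected vertex cover number determines the worst-case length of the resolution, and $\lambda(G)$ determines the growth of its size over subdivisions.

When $\beta(G)\ge2$, the upper and lower bounds of Theorem 3 differ by the factor $8^{\beta(G)-1}$. We do not know whether this factor can be removed. Our arguments also depend on commutativity, and leave open the case of nonabelian groups.

\begin{thebibliography}{99}

\bibitem{A26} T. Aoki, ``Interval endomorphism algebras of posets: Reedy structure, combinatorics, and homological theory,'' arXiv:2609.15927, 2026.

\bibitem{AT} T. Aoki and S. Tada, ``On preservation of relative resolutions for poset representations,'' arXiv:2506.21227, 2025.

\bibitem{AB} F. Ardila and S. Billey, ``Flag arrangements and triangulations of products of simplices,'' arXiv:math/0605598, 2006.

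\bibitem{CGRST} W. Chach\'olski, A. Guidolin, I. Ren, M. Scolamiero and F. Tombari, ``Koszul complexes and relative homological algebra of functors over posets,'' arXiv:2209.05923, 2022.

\bibitem{CB} D. Conti and N. Boston, ``On the algebraic structure of linear trellises,'' arXiv:1402.6404, 2014.

\bibitem{Curry} J. Curry, ``Sheaves, cosheaves and applications,'' arXiv:1303.3255, 2013.

\bibitem{F13} G. D. Forney, Jr., ``Codes on graphs: Fundamentals,'' arXiv:1306.6264, 2013.

\bibitem{F15} G. D. Forney, Jr., ``Unique factorization and controllability of tail-biting trellis realizations via controller granule decompositions,'' arXiv:1502.06491, 2015.

\bibitem{FGL} G. D. Forney, Jr. and H. Gluesing-Luerssen, ``Codes on graphs: Observability, controllability and local reducibility,'' arXiv:1203.3115, 2012.

\bibitem{FT} G. D. Forney, Jr. and M. D. Trott, ``The dynamics of group codes: State spaces, trellis diagrams, and canonical encoders,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, pp. 1491--1513, 1993.

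\bibitem{KV} R. Koetter and A. Vardy, ``On the theory of linear trellises,'' in \emph{Information, Coding and Mathematics}. Kluwer, 2002.

\bibitem{PS} A. Patel and P. Skraba, ``M\"obius homology,'' arXiv:2307.01040, 2023.

\end{thebibliography}

\end{document}
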